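# THE POINTWISE MAXIMUM PRINCIPLE FOR NONCONVEX DIRICHLET BOUNDARY CONTROL OF STATE-CONSTRAINED WAVE EQUATIONS IN DIMENSION N ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the pointwise Pontryagin Maximum Principle for semilinear wave equations with $L^2$ Dirichlet boundary controls on bounded $C^2$ domains of dimension $N\ge2$. The control sets and the control cost are only Borel measurable, and no convexity is assumed. The nonlinearity and the state costs are $C^1$ in the state and satisfy growth conditions. The state constraint set is epi-Lipschitz in $C([0,T];L^2(\Omega))$ at the optimal state. Closed terminal constraints are allowed under either a normal compactness condition or a controllability condition on unbounded control sets. The theorem extends the integral principle of Mordukhovich and Raymond for linear-convex problems. In dimension $N=1$ the nonconvex principle is false.

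**Key Words.** Optimal control, Semilinear wave equation, Dirichlet boundary controls, State constraints, Pointwise maximum principle.

**AMS Classification.** Primary 49K20, Secondary 49J52, 93B05, 35L20.

## 1 Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded domain with $C^2$ boundary $\Gamma$, and fix $T>0$. The subject of this paper is the minimization of

$$J(y,u)=\int_\Omega\phi(x,y(T))\,dx+\int_Q g(x,t,y)\,dxdt+\int_\Sigma h(s,t,u)\,dsdt$$

along the solutions of

$$\begin{cases}y_{tt}-\Delta y+F(x,t,y)=f&\text{in }Q:=\Omega\times]0,T[,\\ y=u&\text{on }\Sigma:=\Gamma\times]0,T[,\\ y(0)=y_0,\quad y_t(0)=y_1&\text{in }\Omega,\end{cases}\tag{1.1}$$

where $f\in L^1(0,T;H^{-1}(\Omega))$, $y_0\in L^2(\Omega)$ and $y_1\in H^{-1}(\Omega)$. Given sets $U_{ad}\subset L^2(\Sigma)$, $\mathcal C\subset C([0,T];L^2(\Omega))$ and $\mathcal K\subset L^2(\Omega)\times H^{-1}(\Omega)$, the problem is

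$$\inf\{J(y,u)\mid (y,u)\text{ solves (1.1)},\ u\in U_{ad},\ y\in\mathcal C,\ (y(T),y_t(T))\in\mathcal K\}.\tag{P}$$

Mordukhovich and Raymond [14] studied (P) with $F=0$, without a terminal constraint, and with convex integrands and constraint sets. Their necessary condition is an integral variational inequality. Their proof needs a convex set $U_{ad}$, and without convexity of $h$ it gives only stationarity of the Hamiltonian. For Neumann controls the same authors obtained the pointwise principle without convexity of the integrands [15]. Boundary conditions of the third kind are treated in [7], and sufficient conditions for Dirichlet controls in [16]. To our knowledge, the classical pointwise principle has not been established for nonconvex Dirichlet problems.

The obstacle is that the Dirichlet control-to-state map is not compact. Rapid oscillations of the control in time travel into the domain without losing their $L^2$ size. For first-order hyperbolic systems with boundary controls the pointwise principle is in fact known to be invalid [1].

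We show that for the wave equation this obstacle can be avoided when $N\ge2$. Under the growth and qualification assumptions of Section 2, we obtain the following.

* The classical pointwise principle holds for semilinear equations, with arbitrary Borel control sets and control costs, and with nonconvex state costs and state constraints.
* Constraints on the whole time history $u(s,\cdot)$ at each boundary point are allowed, such as dwell times or a bound on the number of switchings. The minimum condition then holds for the history at almost every $s$.
* An arbitrary closed target, for instance a point, is allowed if the free wave equation is exactly controllable from a part of $\Sigma$ where the control sets are suitably unbounded (for example $\mathbb Z$) and $h$ grows at most quadratically.

We also show that the first assertion fails for $N=1$. As in [14], the state constraint must satisfy an interiority condition in $C([0,T];L^2(\Omega))$, which excludes bounds such as $y\le1$ a.e. We do not claim existence of optimal controls without convexity.

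The key step is to switch between two controls rapidly *along the boundary*, on sets that do not depend on time. Such oscillations create only a boundary layer, and the states converge strongly (Theorem 3.4). This is impossible when $\Gamma$ consists of two points.

The other tools have known origins. Diffuse perturbations combined with Ekeland's principle [6] are used in [3, 10, 15], and the lifting by the Dirichlet map comes from [9]. Approximate convexity of Lyapunov type in Banach spaces goes back to [19] and to the narrow operators of [17]. Controllability is used to obtain nontrivial multipliers in [10, 12].

Section 2 states the assumptions and results. Section 3 treats the state equation and the tangential perturbations, and Section 4 the adjoint system. Section 5 proves the optimality conditions and gives the counterexamples.

## 2 Basic Assumptions and Main Results

We begin with the **Notation**. Put

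$$Z:=C([0,T];L^2(\Omega)),\qquad X:=\{y\in Z\mid y_t\in C([0,T];H^{-1}(\Omega))\},\qquad \mathcal E:=L^2(\Omega)\times H^{-1}(\Omega).$$

Then $Z^*=\mathcal M([0,T];L^2(\Omega))$ and $\mathcal E^*=L^2(\Omega)\times H^1_0(\Omega)$. For $y\in X$ let $Ey:=(y(T),y_t(T))$. Let $L:L^2(\Sigma)\to\mathcal E$ map $u$ to $Ey$, where $y$ solves (1.1) with $F,f,y_0,y_1$ all zero. The outward unit normal is $\nu$. We write $J(y,u)=j(y)+H(u)$ with $H(u):=\int_\Sigma h(s,t,u)\,dsdt$, and set

$$\mathcal U:=\{u\in U_{ad}\mid h(\cdot,\cdot,u)\in L^1(\Sigma)\}.$$

A pair $(y,u)\in X\times\mathcal U$ is *admissible* if it satisfies the constraints of (P). An admissible pair $(\bar y,\bar u)$ is *locally optimal* if it minimizes $J$ among the admissible pairs with $u$ in some $L^2(\Sigma)$-neighborhood of $\bar u$.

We use the following notions from [5, 13]. The *Clarke tangent cone* $T_{\mathcal C}(c)$ consists of those $\eta$ such that, for all $c_n\to c$ in $\mathcal C$ and $\rho_n\downarrow0$, there are $\eta_n\to\eta$ with $c_n+\rho_n\eta_n\in\mathcal C$. It is a closed convex cone, and its polar is denoted by $N_{\mathcal C}(c)$. A vector $\eta$ is *hypertangent* to $\mathcal C$ at $\bar y$ if, for some $\delta>0$,

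$$c+\rho\eta'\in\mathcal C\quad\text{whenever } c\in\mathcal C,\ \|c-\bar y\|<\delta,\ \|\eta'-\eta\|<\delta,\ 0<\rho<\delta.\tag{2.1}$$

If such a vector exists, $\mathcal C$ is *epi-Lipschitz* at $\bar y$. By Rockafellar's theorem [5, Theorem 2.4.8], the hypertangents then form the interior of $T_{\mathcal C}(\bar y)$.

An element $\pi\in\mathcal E^*$ is an *$\varepsilon$-normal* to $\mathcal K$ at $e\in\mathcal K$ if

$$\langle\pi,e'-e\rangle\le\varepsilon\|e'-e\|+o(\|e'-e\|)\quad\text{as } e'\to e\text{ in }\mathcal K.$$

Consider sequences of $\varepsilon_n$-normals $\pi_n$ at points $e_n\to e$, with $\varepsilon_n\downarrow0$. Their weak limits form the *limiting normal cone* $N(e;\mathcal K)$. The set $\mathcal K$ is *sequentially normally compact* (SNC) at $e$ if every such sequence that tends weakly to zero also tends to zero in norm. For convex sets, both normal cones are the normal cone of convex analysis.

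The **Basic Assumptions** on the data are as follows.

**(A1)** $F$ is measurable in $(x,t)$ and $C^1$ in $y$, with $F(x,t,0)=0$ and $|F'_y(x,t,y)|\le C(1+|y|^\alpha)$ for some $0<\alpha<\min\{1,2/N\}$.

**(A2)** $\phi$ and $g$ are measurable in $x$ and $(x,t)$, respectively, and $C^1$ in $y$. Moreover, $\phi(\cdot,0)\in L^1(\Omega)$, $g(\cdot,\cdot,0)\in L^1(Q)$ and $|\phi'_y|+|g'_y|\le C(1+|y|)$.

**(A3)** $h:\Sigma\times\mathbb R\to\mathbb R$ is Borel, and the sets $\mathcal C\subset Z$ and $\mathcal K\subset\mathcal E$ are closed.

**(A4)** One of the following holds.

(a) $N\ge2$ and $U_{ad}=\{u\in L^2(\Sigma)\mid u(s,\cdot)\in\mathbf U(s)\text{ for a.e. }s\in\Gamma\}$, where $s\mapsto\mathbf U(s)\subset L^2(0,T)$ has a Borel graph.

(b) $N\ge1$, $U_{ad}$ is closed and convex, and $h(s,t,\cdot)$ is nonnegative and convex.

Case (a) is the main one. It includes the *pointwise constraints*

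$$U_{ad}=\{u\in L^2(\Sigma)\mid u(s,t)\in U(s,t)\text{ a.e.}\},\tag{2.2}$$

where $(s,t)\mapsto U(s,t)\subset\mathbb R$ has a Borel graph (see Step 4 in Section 5). Two further assumptions concern the reference pair $(\bar y,\bar u)$.

**(A5)** $\mathcal C$ is epi-Lipschitz at $\bar y$.

**(A6)** One of the following holds.

(i) $\mathcal K$ is SNC at $E\bar y$.

(ii) $N\ge2$, $U_{ad}$ has the form (2.2), and there is a Borel set $\Sigma_0\subset\Sigma$ with $L(L^2(\Sigma_0))=\mathcal E$. In addition, there are real numbers $\kappa$ and $b_k^\pm$, $k=1,2,\dots$, such that

$$k\le\pm b_k^\pm\le\kappa k,\qquad b_k^\pm\in U(s,t),\qquad|h(s,t,b_k^\pm)|\le\kappa k^2\qquad\text{for all }(s,t)\in\Sigma_0.$$

Assumption (A5) holds for convex sets with interior points, since every vector in $\operatorname{int}\mathcal C-\bar y$ is then hypertangent. It also holds for the nonconvex constraint $\min_t\|y(t)\|_{L^2(\Omega)}\ge1$, with $\eta=\bar y$.

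Condition (A6)(i) holds for $\mathcal K=\mathcal E$, and for the preimage of any closed subset of $\mathbb R^m$ under a bounded linear map. Condition (A6)(ii) places no restriction on the closed set $\mathcal K$. Its controllability requirement holds, for example, if $\Sigma_0=\{s\mid(s-x_0)\cdot\nu>0\}\times]0,T[$ and $T>2\max_{\overline\Omega}|x-x_0|$ for some $x_0\in\mathbb R^N$ [11]. See [2] for the geometric control condition in smooth domains.

**Theorem 2.1 (necessary optimality conditions).** *Let $(\bar y,\bar u)$ be locally optimal for (P), and assume (A1)–(A6). Then there are multipliers*

$$\lambda\ge0,\qquad\mu\in N_{\mathcal C}(\bar y),\qquad\pi=(\pi_0,\pi_1)\in N(E\bar y;\mathcal K),\qquad(\lambda,\mu,\pi)\ne0,\tag{2.3}$$

*with the following properties. Let $p$ be the weak solution (Definition 4.1) of*

$$\begin{cases}p_{tt}-\Delta p+F'_y(x,t,\bar y)p=\lambda g'_y(x,t,\bar y)+\mu|_{]0,T[}&\text{in }Q,\\ p=0&\text{on }\Sigma,\\ p(T)=\pi_1,\quad p_t(T)=-\lambda\phi'_y(x,\bar y(T))-\mu(\{T\})-\pi_0&\text{in }\Omega,\end{cases}\tag{2.4}$$

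*and put $\mathcal H(s,t,v):=\lambda h(s,t,v)-v\,\dfrac{\partial p}{\partial\nu}(s,t)$. Then*

$$\int_\Sigma\mathcal H(s,t,\bar u)\,dsdt\le\int_\Sigma\mathcal H(s,t,v)\,dsdt\quad\text{for all }v\in\mathcal U.\tag{2.5}$$

*In case (A4)(a), for a.e. $s\in\Gamma$ and every $\omega\in\mathbf U(s)$ with $h(s,\cdot,\omega)\in L^1(0,T)$,*

$$\int_0^T\mathcal H(s,t,\bar u(s,t))\,dt\le\int_0^T\mathcal H(s,t,\omega(t))\,dt.\tag{2.6}$$

*If $U_{ad}$ has the form (2.2), then*

$$\mathcal H(s,t,\bar u(s,t))=\min_{v\in U(s,t)}\mathcal H(s,t,v)\quad\text{for a.e. }(s,t)\in\Sigma.\tag{2.7}$$

*One can take $\lambda=1$ under either of the following conditions.*

**(N1)** *$\mathcal K=\mathcal E$, and for some $v\in\mathcal U$ the solution of $z_{tt}-\Delta z+F'_y(x,t,\bar y)z=0$, $z|_\Sigma=v-\bar u$, $z(0)=z_t(0)=0$ is hypertangent to $\mathcal C$ at $\bar y$.*

**(N2)** *$F=0$, $\mathcal C=Z$, and (A6)(ii) holds.*

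The setting of [14, Theorem 2.2] falls under (A4)(b) with $F=0$ and $\mathcal K=\mathcal E$. Its variational inequality follows by differentiating (2.5) along segments, and its qualification condition implies (N1). (The report version of [14] has the opposite sign in front of $\partial p/\partial\nu$ and the value $p(T)=y_0$, which we read as misprints.)

We retain a possible atom of $\mu$ at $t=0$, which does not enter (2.4). If, as in [14], $\mathcal C$ is convex and has an interior point $\hat y$ with $\hat y(0)=y_0$, then $\mu\neq0$ implies $\langle\mu,\hat y-\bar y\rangle<0$ and hence $\mu|_{]0,T]}\ne0$.

**Corollary 2.2 (local and global optimality).** *In addition to the assumptions of Theorem 2.1, suppose that $F=0$, that $\phi$ and $g$ are convex in $y$, that $\mathcal C$ and $\mathcal K$ are convex, and that (N1) or (N2) holds. Then $(\bar y,\bar u)$ is globally optimal.*

In case (A4)(a), this corollary requires no convexity of $h$ or $U_{ad}$. The next result shows that neither requirement in (A4)(a) can be dropped.

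**Theorem 2.3 (sharpness).** *Let $T=1/2$, let $F,f,g,y_0,y_1$ vanish, and take $\mathcal C=Z$, $\mathcal K=\mathcal E$, $\phi=3y^2$ and $h=u^2+4\cos^2u$. Suppose that either*

1. *$\Omega=]0,1[$ and $U_{ad}=L^2(\Sigma)$, or*
2. *$\Omega$ is the unit ball of $\mathbb R^3$ and $U_{ad}$ consists of the controls independent of $s$.*

*Then $(0,0)$ is the unique globally optimal pair, and no multipliers satisfy (2.3)–(2.5).*

Finally, for the linear equation, point targets can be reached with the discrete control set $\mathbb Z$ allowed in (A6)(ii).

**Theorem 2.4 (existence of integer-valued exact controls).** *Let $N\ge2$ and $F=0$, and let $\Sigma_0\subset\Sigma$ be a Borel set with $L(L^2(\Sigma_0))=\mathcal E$. For every $e\in\mathcal E$ there is an integer-valued $u\in L^2(\Sigma)$, vanishing outside $\Sigma_0$, for which the solution of (1.1) satisfies $Ey=e$.*

Theorem 2.4 is proved in Section 3, and the other results in Section 5.

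## 3 Regularity of Weak Solutions and Tangential Perturbations

Consider first the linear problem $y_{tt}-\Delta y=\varphi$, $y|_\Sigma=w$, $y(0)=y_0$, $y_t(0)=y_1$. For $\psi\in C_c^\infty(Q)$, let $\zeta$ solve

$$\zeta_{tt}-\Delta\zeta=\psi,\qquad\zeta|_\Sigma=0,\qquad\zeta(T)=\zeta_t(T)=0.$$

Then $\zeta\in C([0,T];H^2\cap H^1_0(\Omega))\cap C^2([0,T];L^2(\Omega))$. A *weak solution* of the linear problem is a function $y\in X$ such that, for all these $\psi$,

$$\int_Qy\psi=\int_0^T\langle\varphi,\zeta\rangle\,dt+\langle y_1,\zeta(0)\rangle-\int_\Omega y_0\zeta_t(0)-\int_\Sigma w\frac{\partial\zeta}{\partial\nu}.\tag{3.1}$$

We use the following theorem of Lasiecka, Lions and Triggiani [8, Theorem 2.3]; see also [14, Theorem 3.2].

**Theorem 3.1 (linear regularity).** *For $(\varphi,w,y_0,y_1)\in L^1(0,T;H^{-1}(\Omega))\times L^2(\Sigma)\times\mathcal E$ there is exactly one weak solution $y\in X$. It depends linearly and continuously on these data.*

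For zero initial data we write this solution as $R\varphi+Sw$, so that $L=ES$. Let $y^0$ be the solution with data $(f,0,y_0,y_1)$. Duhamel's formula gives

$$\|(R\varphi)(t)\|_{L^2(\Omega)}+\|(R\varphi)_t(t)\|_{H^{-1}(\Omega)}\le C\int_0^t\|\varphi(\tau)\|_{H^{-1}(\Omega)}\,d\tau.\tag{3.2}$$

Put $\beta:=2/(1+\alpha)$. The bound on $\alpha$ in (A1) makes the embedding $L^\beta(\Omega)\subset H^{-1}(\Omega)$ compact. The map $y\mapsto F'_y(\cdot,\cdot,y)$ is continuous from $L^2(Q)$ to $L^{2/\alpha}(Q)$. By Hölder's inequality, $\mathcal F(y):=F(\cdot,\cdot,y)$ is therefore $C^1$ from $L^2(Q)$ to $L^\beta(Q)$, and hence from $X$ to $L^1(0,T;H^{-1}(\Omega))$.

**Definition 3.2 (weak solutions to the state equation).** *A function $y\in X$ is a* WEAK SOLUTION *of (1.1) if $y+R\mathcal F(y)=y^0+Su$.*

Fix a solution $(\bar y,\bar u)$ and put $a:=F'_y(\cdot,\cdot,\bar y)\in L^\infty(0,T;L^{2/\alpha}(\Omega))$. We also write $a$ for multiplication by this function.

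**Lemma 3.3 (linearization).** *The operator $\mathrm{Id}+Ra$ is invertible on $X$. There is a $C^1$ map $\Phi$ from a neighborhood of $S\bar u$ in $X$ into $X$ such that*

$$\Phi(\xi)+R\mathcal F(\Phi(\xi))=y^0+\xi,\qquad\Phi(S\bar u)=\bar y,\qquad\Phi'(S\bar u)=(\mathrm{Id}+Ra)^{-1}.$$

*Moreover, $\Phi'(S\bar u)S-S:L^2(\Sigma)\to X$ is compact.*

**Proof.** We have $\|a(t)z(t)\|_{H^{-1}}\le C\|z(t)\|_{L^2}$ for a.e. $t$. Iterating (3.2) gives $\|(Ra)^k\|_{\mathcal L(X)}\le C_1^k/k!$, so the Neumann series for $(\mathrm{Id}+Ra)^{-1}$ converges. The inverse function theorem yields $\Phi$.

Let $w_n\rightharpoonup0$ in $L^2(\Sigma)$ and $z_n:=\Phi'(S\bar u)Sw_n$. The sequence $(z_n)$ is bounded in $X$, and $z_n(t)\rightharpoonup0$ in $L^2(\Omega)$ for every $t$. For a.e. $t$, the functions $a(t)z_n(t)$ thus tend to zero weakly in $L^\beta(\Omega)$ and strongly in $H^{-1}(\Omega)$. By dominated convergence and (3.2), $z_n-Sw_n=-Raz_n\to0$ in $X$. △

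The next theorem replaces the missing compactness of $S$.

**Theorem 3.4 (tangential oscillations).** *Let $\chi_n\to0$ weakly$^*$ in $L^\infty(\Gamma)$, and regard $\chi_n$ as a function on $\Sigma$ independent of $t$. Then*

$$\|S(\chi_nw)\|_X\to0\quad\text{for every }w\in L^2(\Sigma).$$

**Proof.** Define the Dirichlet map $D:L^2(\Gamma)\to L^2(\Omega)$ by

$$\int_\Omega(D\gamma)\,\Delta\vartheta=\int_\Gamma\gamma\frac{\partial\vartheta}{\partial\nu}\quad\text{for all }\vartheta\in H^2\cap H^1_0(\Omega).$$

It is the adjoint of the map $\Delta\vartheta\mapsto\partial\vartheta/\partial\nu$ from $L^2(\Omega)$ to $L^2(\Gamma)$. That map is compact, by $H^2$-regularity and the compactness of the trace $H^1(\Omega)\to L^2(\Gamma)$. Hence $D$ is compact.

Let $\theta\in C_c^\infty(]0,T[)$ and $\gamma\in L^2(\Gamma)$. For $\psi$ and $\zeta$ as in (3.1), integration by parts in time gives

$$\int_Q\theta\,(D\gamma)\,\psi=\int_Q\theta''(D\gamma)\,\zeta-\int_\Sigma\theta\gamma\frac{\partial\zeta}{\partial\nu}.$$

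By (3.1), this means that $S(\theta\gamma)=\theta D\gamma-R(\theta''D\gamma)$. Consequently,

$$\|S(\theta\gamma)\|_X\le C_\theta\|D\gamma\|_{L^2(\Omega)}.\tag{3.3}$$

Since $\chi_n\gamma\rightharpoonup0$ in $L^2(\Gamma)$, compactness of $D$ and (3.3) give $S(\chi_n\theta\gamma)\to0$ in $X$. Finite sums of products $\theta\gamma$ are dense in $L^2(\Sigma)$, and the operators $w\mapsto S(\chi_nw)$ are uniformly bounded by Theorem 3.1. The assertion follows for every $w$. △

**Definition 3.5 (mixing maps).** *A continuous map $\Lambda$ from a complete metric space $(M,d)$ to a Banach space is* MIXING *if, for all $m_0,m_1\in M$ and $\rho\in]0,1[$, there is a sequence $(m^n)$ in $M$ such that*

$$\Lambda m^n\to(1-\rho)\Lambda m_0+\rho\Lambda m_1$$

*and*

$$\limsup_{n\to\infty} d(m^n,m)\le(1-\rho)d(m_0,m)+\rho\,d(m_1,m)\quad\text{for all }m\in M.$$

In particular, the closure of the range of a mixing map is convex.

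**Lemma 3.6 (mixing of Dirichlet controls).** *Let $h$ be Borel and assume (A4)(a). Then $\mathcal U$ is complete for the metric*

$$d(u,v):=\operatorname{meas}\{s\in\Gamma\mid u(s,\cdot)\ne v(s,\cdot)\text{ in }L^2(0,T)\}+\int_\Sigma\Big(\big|u|u|-v|v|\big|+|h(s,t,u)-h(s,t,v)|\Big),$$

*and $\|u-v\|^2_{L^2(\Sigma)}\le2d(u,v)$. The map $\Lambda u:=(Su,H(u))\in X\times\mathbb R$ is mixing.*

**Proof.** The inequality $|u-v|^2\le2\big|u|u|-v|v|\big|$ for real numbers gives the $L^2$ estimate. Continuity of $\Lambda$ follows.

From a Cauchy sequence extract a subsequence with $\sum_kd(u_k,u_{k+1})<\infty$. By the Borel–Cantelli lemma, $u_k(s,\cdot)$ is eventually constant for a.e. $s$. Its final value $u(s,\cdot)$ belongs to $\mathbf U(s)$. Fatou's lemma shows that $u\in\mathcal U$ and $d(u_k,u)\le\sum_{i\ge k}d(u_i,u_{i+1})$. This proves completeness.

Fix $\rho\in]0,1[$ and partition $\Gamma$ into finitely many Borel sets of diameter at most $1/n$. Since $N\ge2$, the surface measure has no atoms. We can therefore choose in each piece a subset carrying the fraction $\rho$ of its measure. Let $\Gamma_n$ be the union of these subsets and put $\chi_n:=\mathbf 1_{\Gamma_n}-\rho$. Then $\int_\Gamma\chi_n\gamma\to0$ for continuous $\gamma$, and by density for all $\gamma\in L^1(\Gamma)$.

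Given $u_0,u_1\in\mathcal U$, put $u^n:=u_1$ on $\Gamma_n\times]0,T[$ and $u^n:=u_0$ elsewhere. Then $u^n\in\mathcal U$, and Theorem 3.4 gives

$$Su^n-(1-\rho)Su_0-\rho Su_1=S\big(\chi_n(u_1-u_0)\big)\to0\quad\text{in }X.$$

Both $H(u)$ and $d(u,v)$, for fixed $v\in\mathcal U$, are integrals over $\Gamma$ of integrable functions whose value at $s$ depends on $u$ only through $u(s,\cdot)$. The weak$^*$ convergence of $\chi_n$ therefore yields

$$H(u^n)\to(1-\rho)H(u_0)+\rho H(u_1),\qquad d(u^n,v)\to(1-\rho)d(u_0,v)+\rho\,d(u_1,v).$$

Thus $\Lambda$ is mixing. △

**Proof of Theorem 2.4.** Apply Lemma 3.6 with $h=u^2$, and with $U(s,t)=\mathbb Z$ on $\Sigma_0$ and $U(s,t)=\{0\}$ elsewhere. For $w\in L^2(\Sigma_0)$ and $\tau\in[0,1[$, the function $v_\tau:=\lfloor w+\tau\rfloor$ belongs to $\mathcal U$. Pointwise on $\Sigma$,

$$\int_0^1v_\tau\,d\tau=w,\qquad\int_0^1v_\tau^2\,d\tau=w^2+(w-\lfloor w\rfloor)(1-w+\lfloor w\rfloor)\le w^2+|w|.$$

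The map $\tau\mapsto v_\tau$ is bounded and right continuous in $L^2(\Sigma)$. Hence $\int_0^1\Lambda v_\tau\,d\tau$ exists and lies in the closed convex set $\overline{\Lambda(\mathcal U)}$. For every $\varepsilon>0$ there is therefore $v\in\mathcal U$ with

$$\|Lv-Lw\|_{\mathcal E}\le\varepsilon,\qquad\|v\|_{L^2}^2\le\|w\|_{L^2}^2+\|w\|_{L^1}+\varepsilon.\tag{3.4}$$

Put $e_0:=e-Ey^0$. Given $e_k$, use the open mapping theorem to choose $w_k\in L^2(\Sigma_0)$ with $Lw_k=e_k$ and $\|w_k\|\le C\|e_k\|$. Choose $v_k$ by (3.4) with $w=w_k$ and $\varepsilon=4^{-k}$, and put $e_{k+1}:=e_k-Lv_k$. Then $\|e_{k+1}\|\le4^{-k}$ and $\|v_k\|_{L^2}=O(2^{-k})$. The series $u:=\sum_kv_k$ converges in $L^2(\Sigma_0)$, its sum is integer-valued, and $Lu=e_0$. △

## 4 Adjoint System

For $\varphi\in L^1(0,T;H^{-1}(\Omega))$ and $w\in L^2(\Sigma)$ put

$$z(\varphi,w):=(\mathrm{Id}+Ra)^{-1}(R\varphi+Sw).$$

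This is the weak solution of $z_{tt}-\Delta z+az=\varphi$, $z|_\Sigma=w$ with zero initial data. To a triple $(\lambda,\mu,\pi)\in\mathbb R\times Z^*\times\mathcal E^*$ we associate the functional

$$\ell(z):=\lambda j'(\bar y)z+\langle\mu,z\rangle+\langle\pi,Ez\rangle,\qquad z\in X.$$

Here $j$ is $C^1$ on $Z$ by (A2), with

$$j'(\bar y)z=\int_\Omega\phi'_y(x,\bar y(T))z(T)+\int_Qg'_y(x,t,\bar y)z.$$

For smooth $p$ and $z$ with $p|_\Sigma=0$ and $z(0)=z_t(0)=0$, Green's formula reads

$$\int_Q(p_{tt}-\Delta p+ap)z-\int_\Omega p_t(T)z(T)+\int_\Omega p(T)z_t(T)=\int_Qp(z_{tt}-\Delta z+az)-\int_\Sigma\frac{\partial p}{\partial\nu}z.$$

If $p$ satisfies (2.4), the left-hand side is $\ell(z)$. This leads to the usual definition by transposition.

**Definition 4.1 (weak solutions to the adjoint system).** *A function $p\in L^\infty(0,T;H^1_0(\Omega))$ is a* WEAK SOLUTION *of (2.4), with normal derivative $\partial p/\partial\nu=q\in L^2(\Sigma)$, if*

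$$\ell(z(\varphi,w))=\int_0^T\langle\varphi,p\rangle\,dt-\int_\Sigma qw\quad\text{for all }(\varphi,w)\in L^1(0,T;H^{-1}(\Omega))\times L^2(\Sigma).\tag{4.1}$$

**Theorem 4.2 (adjoint states).** *Exactly one pair $(p,q)$ satisfies Definition 4.1. For every $z\in C^2(\overline Q)$ vanishing near $t=0$ and $t=T$,*

$$\int_Q\big(pz_{tt}+\nabla p\cdot\nabla z+apz-\lambda g'_y(x,t,\bar y)z\big)-\langle\mu,z\rangle=\int_\Sigma qz.\tag{4.2}$$

*Thus $p$ solves the differential equation in (2.4) in the sense of distributions, and $q$ is its weak normal derivative.*

**Proof.** By Theorem 3.1 and Lemma 3.3, the left-hand side of (4.1) is a bounded linear functional on $L^1(0,T;H^{-1}(\Omega))\times L^2(\Sigma)$. The dual of this space is $L^\infty(0,T;H^1_0(\Omega))\times L^2(\Sigma)$, which gives existence and uniqueness.

A function $z$ as in the statement equals $z(\varphi,w)$ for $\varphi=z_{tt}-\Delta z+az$ and $w=z|_\Sigma$. Inserting these data in (4.1) and using $p(t)\in H_0^1(\Omega)$ gives (4.2). △

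## 5 Proof of Optimality Conditions

We first prove an approximate multiplier rule for an abstract problem. Let $\Lambda:M\to W$ be a mixing map into a Banach space $W$, and let $\bar m\in M$. Let $I$, $G_1$ and $G_2$ be $C^1$ maps from a neighborhood of $\Lambda\bar m$ into $\mathbb R$, $Z$ and the Hilbert space $\mathcal E$, respectively. For closed sets $\mathcal C$ and $\mathcal K$, consider

$$\inf\{I(\Lambda m)\mid m\in M,\ G_1(\Lambda m)\in\mathcal C,\ G_2(\Lambda m)\in\mathcal K\}.\tag{AP}$$

**Theorem 5.1 (approximate multipliers).** *Let $\bar m$ be a local solution of (AP). For every small $\varepsilon>0$ there are points $m_\varepsilon\in M$, $c_\varepsilon\in\mathcal C$, $e_\varepsilon\in\mathcal K$ within distance $\varepsilon$ of $\bar m$, $G_1(\Lambda\bar m)$, $G_2(\Lambda\bar m)$, respectively, and multipliers $(\lambda_\varepsilon,\mu_\varepsilon,\pi_\varepsilon)\in[0,\infty[\times Z^*\times\mathcal E^*$ with the following properties:*

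1. *$\lambda_\varepsilon^2+\|\mu_\varepsilon\|^2+\|\pi_\varepsilon\|^2=1$;*
2. *$\langle\mu_\varepsilon,\eta\rangle\le\varepsilon\|\eta\|$ for all $\eta\in T_{\mathcal C}(c_\varepsilon)$;*
3. *$\pi_\varepsilon$ is an $\varepsilon$-normal to $\mathcal K$ at $e_\varepsilon$;*
4. *with the derivatives taken at $\Lambda m_\varepsilon$,*

$$\big\langle\lambda_\varepsilon I'+(G_1')^*\mu_\varepsilon+(G_2')^*\pi_\varepsilon,\ \Lambda m-\Lambda m_\varepsilon\big\rangle\ge-\varepsilon\,d(m,m_\varepsilon)\quad\text{for all }m\in M.$$

**Proof.** Choose a closed ball $B$ about $\bar m$ on which $\bar m$ is optimal and whose image under $\Lambda$ lies in an open set where $I,G_1,G_2$ are $C^1$. Let $\varepsilon$ be smaller than its radius. The function

$$\mathcal N(r,z,e):=\big((r^+)^2+\|z\|_Z^2+\|e\|_{\mathcal E}^2\big)^{1/2}$$

is sublinear and Lipschitz. On the complete space $B\times\mathcal C\times\mathcal K$, with the sum metric, define

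$$A(m,c,e):=\big(I(\Lambda m)-I(\Lambda\bar m)+\varepsilon^2,\ G_1(\Lambda m)-c,\ G_2(\Lambda m)-e\big).$$

The function $\mathcal N\circ A$ is continuous, and it is strictly positive by the optimality of $\bar m$. It equals $\varepsilon^2$ at $(\bar m,G_1(\Lambda\bar m),G_2(\Lambda\bar m))$. Ekeland's principle [6] gives $(m_\varepsilon,c_\varepsilon,e_\varepsilon)$ within distance $\varepsilon$ of this point such that, with $A_\varepsilon:=A(m_\varepsilon,c_\varepsilon,e_\varepsilon)$,

$$\mathcal N(A(m,c,e))-\mathcal N(A_\varepsilon)+\varepsilon\big(d(m,m_\varepsilon)+\|c-c_\varepsilon\|+\|e-e_\varepsilon\|\big)\ge0\tag{5.1}$$

on $B\times\mathcal C\times\mathcal K$.

Fix $m\in M$, $\eta\in T_{\mathcal C}(c_\varepsilon)$ and a sequence of numbers $\rho\downarrow0$. Put $\xi:=\Lambda m-\Lambda m_\varepsilon$. The mixing property provides $m^\rho\in M$ with

$$\|\Lambda m^\rho-\Lambda m_\varepsilon-\rho\xi\|\le\rho^2,\qquad d(m^\rho,m_\varepsilon)\le\rho\,d(m,m_\varepsilon)+\rho^2.$$

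In particular, $m^\rho\in B$ for small $\rho$. There are also points $c^\rho=c_\varepsilon+\rho\eta+o(\rho)$ in $\mathcal C$. Insert $(m^\rho,c^\rho,e_\varepsilon)$ in (5.1), divide by $\rho$, and pass to the limit. The directional derivative of $\mathcal N$ is the support function of its subdifferential, so

$$\max_{\sigma\in\partial\mathcal N(A_\varepsilon)}\Big\{\big\langle\sigma,(I'\xi,\ G_1'\xi-\eta,\ G_2'\xi)\big\rangle+\varepsilon(\tau+\|\eta\|)\Big\}\ge0\tag{5.2}$$

whenever $\tau\ge d(m,m_\varepsilon)$.

By continuity, (5.2) holds for all $\eta\in T_{\mathcal C}(c_\varepsilon)$ and all $(\xi,\tau)$ in

$$\mathcal D:=\operatorname{cl}\{(\Lambda m-\Lambda m_\varepsilon,\tau)\mid m\in M,\ \tau\ge d(m,m_\varepsilon)\}.$$

The set $\mathcal D$ is convex by Definition 3.5, used with the test point $m_\varepsilon$. The expression in braces is convex and continuous in $(\xi,\tau,\eta)$. It is affine and weakly$^*$ continuous in $\sigma$, and $\partial\mathcal N(A_\varepsilon)$ is convex and weakly$^*$ compact. By the minimax theorem [18], a single $\sigma=(\lambda_\varepsilon,\mu_\varepsilon,\pi_\varepsilon)\in\partial\mathcal N(A_\varepsilon)$ makes this expression nonnegative on all of $\mathcal D\times T_{\mathcal C}(c_\varepsilon)$. Taking $(\xi,\tau)=0$ gives property 2, and taking $\eta=0$ gives property 4.

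Since $\mathcal N$ is sublinear, $\langle\sigma,\cdot\rangle\le\mathcal N$ and $\langle\sigma,A_\varepsilon\rangle=\mathcal N(A_\varepsilon)>0$. The first relation gives $\lambda_\varepsilon\ge0$ and

$$|\sigma|:=(\lambda_\varepsilon^2+\|\mu_\varepsilon\|^2+\|\pi_\varepsilon\|^2)^{1/2}\le1.$$

The second relation and the Cauchy–Schwarz inequality give $\mathcal N(A_\varepsilon)\le|\sigma|\,\mathcal N(A_\varepsilon)$. This proves property 1.

Finally, $\mathcal E$ is a Hilbert space and $\mathcal N(A_\varepsilon)>0$. Hence $\mathcal N$ is Fréchet differentiable in its third variable at $A_\varepsilon$, with derivative $\pi_\varepsilon$. Property 3 follows from (5.1) with $m=m_\varepsilon$ and $c=c_\varepsilon$. △

**Proof of Theorem 2.1.**

*Step 1: reduction to (AP).* If (A4)(a) holds, in particular under (A6)(ii), take $M=\mathcal U$ with $d$ and $\Lambda$ from Lemma 3.6, and $\bar m=\bar u$. Otherwise (A4)(b) holds, and we take

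$$M:=\{(u,r)\in U_{ad}\times\mathbb R\mid H(u)\le r\},\qquad\Lambda(u,r):=(Su,r),\qquad\bar m:=(\bar u,H(\bar u)).$$

This set is convex, and it is closed in $L^2(\Sigma)\times\mathbb R$ by Fatou's lemma. For the norm metric, $\Lambda$ is mixing: use the constant sequence $(1-\rho)m_0+\rho m_1$. In this case we identify $v\in\mathcal U$ with $(v,H(v))\in M$.

In both cases put $W:=X\times\mathbb R$ and, with $\Phi$ from Lemma 3.3,

$$I(\xi,r):=j(\Phi(\xi))+r,\qquad G_1(\xi,r):=\Phi(\xi),\qquad G_2(\xi,r):=E\Phi(\xi).$$

Convergence in $M$ implies convergence of the controls in $L^2(\Sigma)$, so $\bar m$ is a local solution of (AP).

Apply Theorem 5.1 with $\varepsilon_n\downarrow0$, and index the resulting objects by $n$. Let $u_n$ be the control belonging to $m_n$ and write $\Lambda m_n=(Su_n,r_n)$. Then $u_n\to\bar u$ in $L^2(\Sigma)$ and $r_n\to H(\bar u)$. Define $\ell_n\in X^*$ and $q_n\in L^2(\Sigma)$ by

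$$\ell_n(z):=\lambda_nj'(\Phi(Su_n))z+\langle\mu_n,z\rangle+\langle\pi_n,Ez\rangle,\qquad-\int_\Sigma q_nw:=\ell_n\big(\Phi'(Su_n)Sw\big).\tag{5.3}$$

Property 4 becomes

$$\lambda_n\big(H(v)-r_n\big)-\int_\Sigma q_n(v-u_n)\ge-\varepsilon_n\,d(v,m_n)\quad\text{for all }v\in\mathcal U.\tag{5.4}$$

*Step 2: passage to the limit.* The spaces $Z$ and $\mathcal E$ are separable. Along a subsequence, $(\lambda_n,\mu_n,\pi_n)$ therefore converges weakly$^*$ to some $(\lambda,\mu,\pi)$. We have $\lambda\ge0$, and property 3 gives $\pi\in N(E\bar y;\mathcal K)$.

The bounded sequence $(\ell_n)$ converges weakly$^*$ to $\ell$, and $\Phi'(Su_n)\to\Phi'(S\bar u)$ in operator norm. Since $\Phi'(S\bar u)Sw=z(0,w)$, formulas (5.3) and (4.1) show that $q_n\rightharpoonup q=\partial p/\partial\nu$ in $L^2(\Sigma)$. Letting $n\to\infty$ in (5.4) proves (2.5).

Let $\eta$ be hypertangent to $\mathcal C$ at $\bar y$, with $\delta$ as in (2.1). For large $n$ we have $\|c_n-\bar y\|<\delta$, so the open ball of radius $\delta$ about $\eta$ lies in $T_{\mathcal C}(c_n)$. Property 2 gives

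$$\langle\mu_n,\eta\rangle+\delta\|\mu_n\|\le\varepsilon_n(\|\eta\|+\delta).\tag{5.5}$$

Hence $\langle\mu,\eta\rangle\le0$. By (A5) the hypertangents are dense in $T_{\mathcal C}(\bar y)$, and so $\mu\in N_{\mathcal C}(\bar y)$.

*Step 3: nontriviality.* Suppose that $(\lambda,\mu,\pi)=0$. Then $\lambda_n\to0$, and (5.5) gives $\|\mu_n\|\to0$. Thus $\|\pi_n\|\to1$ while $\pi_n\rightharpoonup0$. This contradicts (A6)(i).

Now assume (A6)(ii). By Lemma 3.3, the operator $E\Phi'(S\bar u)S-L$ is compact, so its adjoint maps $(\pi_n)$ to a sequence tending to zero in norm. It follows from (5.3) that $\|q_n+L^*\pi_n\|_{L^2(\Sigma)}\to0$. Surjectivity of $L$ on $L^2(\Sigma_0)$ gives $c_0>0$ such that

$$\|L^*\pi'\|_{L^2(\Sigma_0)}\ge c_0\|\pi'\|\quad\text{for all }\pi'\in\mathcal E^*.\tag{5.6}$$

Therefore $\liminf_n\|q_n\|_{L^2(\Sigma_0)}\ge c_0$.

Put $k_n(s,t):=1+\lfloor|u_n(s,t)|+|q_n(s,t)|\rfloor$ and

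$$v_n:=\begin{cases}b^+_{k_n}&\text{on }\Sigma_0\cap\{q_n\ge0\},\\ b^-_{k_n}&\text{on }\Sigma_0\cap\{q_n<0\},\\ u_n&\text{on }\Sigma\setminus\Sigma_0.\end{cases}$$

On $\Sigma_0$ we have

$$q_n(v_n-u_n)\ge q_n^2,\qquad|v_n|\le\kappa k_n,\qquad|h(s,t,v_n)|\le\kappa k_n^2.$$

The sequence $(k_n)$ is bounded in $L^2(\Sigma)$, and $d(u_n,\bar u)\to0$. Hence $v_n\in\mathcal U$, and both $H(v_n)$ and $d(v_n,u_n)$ are bounded. Taking $v=v_n$ in (5.4) gives

$$\|q_n\|^2_{L^2(\Sigma_0)}\le C(\lambda_n+\varepsilon_n)\to0,$$

a contradiction. This proves (2.3).

*Step 4: localization.* For $\omega\in L^2(0,T)$, extended by zero, let $\operatorname{ev}(\omega,t):=\lim_{k\to\infty}k\int_t^{t+1/k}\omega$ where this limit exists in $\mathbb R$, and $\operatorname{ev}(\omega,t):=0$ elsewhere. This function is Borel in $(\omega,t)$, and $\operatorname{ev}(\omega,\cdot)=\omega$ a.e. By Tonelli's theorem,

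$$(s,\omega)\mapsto\int_0^T\Psi(s,t,\omega(t))\,dt$$

is Borel for every Borel function $\Psi\ge0$. Taking for $\Psi$ the indicator of the complement of the graph of $U$ shows that (2.2) has the form required in (A4)(a).

We use the projection and selection theorems [4, Theorems III.22 and III.23]. They state that a measurable subset of the product of a complete finite measure space and a Polish space has a measurable projection onto the first factor, and a measurable selection over that projection.

Assume (A4)(a). Choose Borel representatives of $\bar u$ and $q$, and discard the null set of points $s$ at which $\bar u^2+q^2+|h(\cdot,\cdot,\bar u)|$ is not integrable in $t$. The pairs $(s,\omega)$ with $\omega\in\mathbf U(s)$ and $h(s,\cdot,\omega)\in L^1(0,T)$ that violate (2.6) form a Borel set. Suppose that its projection onto $\Gamma$ has positive measure, and let $s\mapsto\omega_s$ be a measurable selection. On a subset $\Gamma'$ of positive measure, $\|\omega_s\|_{L^2}+\|h(s,\cdot,\omega_s)\|_{L^1}$ is bounded. Replacing $\bar u(s,\cdot)$ by $\omega_s$ for $s\in\Gamma'$ gives an element of $\mathcal U$ that violates (2.5). This proves (2.6).

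Under (2.2), apply the same argument over $\Sigma$ to the Borel set

$$\{(s,t,v)\mid v\in U(s,t),\ \mathcal H(s,t,v)<\mathcal H(s,t,\bar u(s,t))\}.$$

Its projection is a null set, which is (2.7).

*Step 5: normality.* Suppose that $\lambda=0$. Under (N1) we have $\pi=0$, and hence $\mu\ne0$. The function $z=z(0,v-\bar u)$ is interior to $T_{\mathcal C}(\bar y)$, so $\langle\mu,z\rangle<0$. But (4.1) and (2.5) give $\langle\mu,z\rangle=-\int_\Sigma q(v-\bar u)\ge0$, a contradiction.

Under (N2) we have $\mu=0$ and $q=-L^*\pi$. By (2.7), $qb_k^\pm\le q\bar u$ a.e. on $\Sigma_0$ for all $k$. Thus $q=0$ on $\Sigma_0$, and (5.6) gives $\pi=0$, contrary to (2.3).

In both cases $\lambda>0$, and we divide the multipliers by $\lambda$. △

**Proof of Corollary 2.2.** Take multipliers with $\lambda=1$, and let $(y,u)$ be admissible. Since $F=0$, the difference $z:=y-\bar y$ equals $z(0,u-\bar u)$. Convexity gives

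$$j(y)-j(\bar y)\ge j'(\bar y)z,\qquad\langle\mu,z\rangle\le0,\qquad\langle\pi,Ez\rangle\le0.$$

By (4.1) and (2.5),

$$J(y,u)-J(\bar y,\bar u)\ge\ell(z)+H(u)-H(\bar u)=\int_\Sigma\big(\mathcal H(s,t,u)-\mathcal H(s,t,\bar u)\big)\ge0.$$

Hence $(\bar y,\bar u)$ is globally optimal. △

**Proof of Theorem 2.3.** Extend the controls by zero to negative times. For $t\le1/2$, the state is

$$y(x,t)=u(0,t-x)+u(1,t-1+x)\quad\text{in case 1},\qquad y(x,t)=\frac{u(t-1+|x|)}{|x|}\quad\text{in case 2}.$$

In case 1 the two terms have disjoint supports, up to a null set. In both cases $\int_\Omega y(T)^2=\int_\Sigma u^2$, and therefore

$$J(y,u)=4\int_\Sigma(1+u^2-\sin^2u)\,dsdt.$$

The unique minimizer is $\bar u=0$, with $\bar y=0$.

Since $\mathcal C=Z$ and $\mathcal K=\mathcal E$, condition (2.3) forces $\mu=0$, $\pi=0$ and $\lambda>0$. All data in (2.4) then vanish, so $\mathcal H=\lambda h$. But $h(\pi/2)=\pi^2/4<4=h(0)$, where $\pi$ now denotes the number. The constant control $v=\pi/2$ therefore violates (2.5). △
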